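# A Regular Nonlinear-Programming Reformulation of the Order-Value Optimization Problem without Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-value optimization (OVO) asks for a minimizer of the $p$-th smallest of $m$ functions. We give a reformulation with $O(m\log m)$ additional variables, whose new constraints are quadratic equations and bounds. For continuous functions, its local and global minimizers correspond one-to-one to those of OVO. For continuously differentiable data, it inherits the Mangasarian–Fromovitz constraint qualification from the original feasible set. Under Abadie's condition, the first-order stationary points of OVO correspond exactly to the KKT points that satisfy the second-order necessary condition in the additional variables. We also consider all smooth reformulations that depend only on the function values and have no spurious local minimizers. None of them always satisfies linear independence, none that always satisfies the Mangasarian–Fromovitz condition has fewer KKT points, and, for $p<m$, none has affine constraints.

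**Keywords:** Order-value optimization, nonlinear programming, constraint qualifications, second-order conditions, sorting networks.

## 1 Introduction

Let $f_1,\dots,f_m$, with $m\ge2$, be real functions on $\Omega\subset\mathbb R^n$, and write $F=(f_1,\dots,f_m)$. Fix $p\in\{1,\dots,m\}$ and let $\omega(v)$ be the $p$-th smallest component of $v\in\mathbb R^m$. The OVO problem is

$$\text{Minimize } f(x)\equiv\omega(F(x))\quad\text{s.t. } x\in\Omega. \tag{1}$$

For $p=m$ this is the minimax problem. Other values of $p$ arise in estimation with outliers and in the minimization of the discrete Value-at-Risk [3, 4].

Andreani, Dunder and Martínez [4] transformed (1) into a smooth program with complementarity constraints and the same global solutions. They proved that $x$ is a local minimizer of (1) if and only if *all* the feasible points above $x$ with objective value $f(x)$ are local minimizers (their Theorem 3.2). For $\Omega=\mathbb R^n$, they also proved that first-order stationary points of (1) yield KKT points (their Theorem 5.1).

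Two difficulties remain. The Mangasarian–Fromovitz constraint qualification (MFCQ) [14] fails at every feasible point of their program. Moreover, as they show by an example, the program can have a local minimizer at which $x$ is not even first-order stationary. So no necessary optimality condition for that program, of any order, can give a converse of their Theorem 5.1.

Other approaches have related limitations. Complementarity formulations are used for the Value-at-Risk in [15] and for sampled chance constraints in [1]. In recent work on chance constraints, Li, Jiang and Jiang [13] explain why local minimizers of their lifted problem may be spurious, and give a sufficient condition that excludes this. Writing each minimum and maximum as a complementarity constraint preserves local minimizers [8], but again violates MFCQ everywhere. Smoothed quantiles [16] and smoothed sorting networks [17] change the problem. See also [11] for smooth conversions of max-min constraints.

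We remove both difficulties with one program, which contains no penalty or smoothing parameter. It has the following properties.

1. If $F$ is continuous and $\Omega$ is arbitrary, its local minimizers correspond one-to-one to those of (1), and so do its global minimizers (Theorem 3.1).
2. For $C^1$ data, it satisfies MFCQ wherever the constraints of $\Omega$ do (Theorem 4.1).
3. For $C^1$ data, its KKT points correspond one-to-one to the weakly stationary points of (1), defined below (Theorem 5.1).
4. For $C^1$ data and under Abadie's condition, its KKT points that satisfy the second-order necessary condition in the additional variables correspond one-to-one to the first-order stationary points of (1) (Theorem 5.2).

The last property is the main result. It extends the KKT theorem of [4] to constrained problems and turns it into an equivalence. To our knowledge, no earlier reformulation of (1) has both of the first two properties, or has the fourth. The price is size: we use $O(m\log m)$ additional variables, whereas [4] uses $3m+1$.

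Several ingredients are known. Sorting networks were used for extended formulations by Goemans [7], and penalizing a complementarity product is standard. That second-order conditions can restore first-order information lost in a reformulation is familiar from regularized complementarity problems [18] and from squared variables. Levin, Kileel and Boumal [12] study this effect, and the preservation of local minimizers, for smooth parametrizations. Our contribution is the quadratic model (9) of a minimum, the exact description of the resulting multipliers, and the impossibility results of Section 6.

Section 2 contains the optimality conditions and some facts about networks. Section 3 presents the reformulation. Its feasible points are studied in Section 4 and its KKT points in Section 5. Section 6 shows that several of its features cannot be improved. Section 7 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)$, $e^i$ for the $i$-th coordinate vector, and $\#A$ for the cardinality of $A$. For $l\in\{1,2\}$ we put $l'=3-l$.

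## 2 Optimality conditions

For $v\in\mathbb R^m$ define

$$L(v)=\{i\mid v_i<\omega(v)\},\qquad E(v)=\{i\mid v_i=\omega(v)\},$$

$$\Delta(v)=\Big\{\lambda\ge0\ \Big|\ \sum_i\lambda_i=1,\ \ \lambda_i=0\text{ for } i\notin E(v)\Big\}.$$

The directional derivative $\omega'(v;w)$ is the $(p-\#L(v))$-th smallest of the numbers $w_i$, $i\in E(v)$.

For each $i\in E(v)$ we fix a vector $w^i$ as follows. Its $i$-th component and its components outside $E(v)$ are zero. Among the other components, $p-\#L(v)-1$ equal $-1$ and the rest equal $1$. Thus $\omega'(v;w^i)=0$.

We say that the data are $C^1$ if

$$\Omega=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le0\} \tag{2}$$

and $F,h,g$ are continuously differentiable on $\mathbb R^n$. In this case $f'(x;d)=\omega'(F(x);F'(x)d)$. Let $T(x)$ be the tangent cone to $\Omega$ at $x$, and let

$$T_{\rm lin}(x)=\{d\mid h'(x)d=0,\ \ \langle\nabla g_j(x),d\rangle\le0\text{ whenever }g_j(x)=0\}.$$

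One always has $T(x)\subset T_{\rm lin}(x)$. *Abadie's condition* requires equality. It holds if $\Omega=\mathbb R^n$, if $h$ and $g$ are affine, or if MFCQ holds at $x$.

A point $x\in\Omega$ is **first-order stationary** if

$$f'(x;d)\ge0\quad\forall\, d\in T(x). \tag{3}$$

Equivalently, for each tangent $d$, fewer than $p-\#L(F(x))$ indices $i\in E(F(x))$ satisfy $\langle\nabla f_i(x),d\rangle<0$. This is the definition in [4], where it is shown to hold at local minimizers (Theorem 2.2 there).

A point $x\in\Omega$ is **weakly stationary** if there exist $\lambda\in\Delta(F(x))$, $\alpha$ and $\beta$ such that

$$F'(x)^T\lambda+h'(x)^T\alpha+g'(x)^T\beta=0,\qquad\beta\ge0,\qquad\langle\beta,g(x)\rangle=0. \tag{4}$$

**Selection networks**

A *selection network* has *inputs* $1,\dots,m$ and *gates* $m+1,\dots,N$. Each gate $k$ is a min-gate or a max-gate and has two predecessors $k(1),k(2)<k$. We put $C_i(v)=v_i$ for inputs. For gates, $C_k(v)$ is the minimum or the maximum of $C_{k(1)}(v)$ and $C_{k(2)}(v)$, according to the type of $k$. We require $C_N=\omega$.

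A sorting network provides a selection network with two gates per comparator. Hence $O(m\log^2m)$ gates suffice by Batcher's construction [5], and $O(m\log m)$ by [2]. There is also an elementary choice. The $j$-th smallest $M_{i,j}$ of $v_1,\dots,v_i$ satisfies

$$M_{i,j}=\min\{M_{i-1,j},\ \max\{M_{i-1,j-1},v_i\}\},$$

with undefined terms omitted. Only the pairs with $j\le p$ and $i-j\le m-p$ are needed, so at most $2p(m-p+1)$ gates are used. From now on, any selection network is fixed.

The *arc* $(k,l)$ leads from the gate $k$ to the node $k(l)$. It is *active* at $v$ if $C_{k(l)}(v)=C_k(v)$. Every gate has an active arc, and a gate with two active arcs is *tied*. The derivatives $\dot c_k=C_k'(v;w)$ satisfy

$$\dot c_k=\min\ \text{or}\ \max\ \{\dot c_{k(l)}\mid (k,l)\text{ is active}\}, \tag{5}$$

according to the type of $k$.

Given $\theta\ge0$ and real numbers $\pi^k_l$ on the arcs, put $\nu_N=\theta$ and, for $j<N$,

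$$\nu_j=\sum_{(k,l):\,k(l)=j}\pi^k_l.$$

Write $\lambda(\pi)=(\nu_1,\dots,\nu_m)$. We consider the balance equations

$$\pi^k_1+\pi^k_2=\nu_k,\qquad k=m+1,\dots,N. \tag{6}$$

An *active flow* at $v$ is a solution $\pi\ge0$ of (6), with $\theta=1$, that vanishes on the inactive arcs. The next lemma links active flows with (4).

**Lemma 2.1.** *If $\pi$ is an active flow at $v$ and $b\in\mathbb R^N$, then*

$$\sum_{k,l}\pi^k_l\,(b_{k(l)}-b_k)=\sum_{i=1}^m\lambda_i(\pi)\,b_i-b_N. \tag{7}$$

*Moreover, $\{\lambda(\pi)\mid\pi\text{ is an active flow at }v\}=\Delta(v)$.*

*Proof.* By (6), the left side of (7) equals $\sum_{j<N}\nu_jb_j-\sum_{k>m}\nu_kb_k$, which is the right side. Taking $b=e$ gives $\sum_i\lambda_i(\pi)=1$. By backward induction, $\nu_j>0$ implies $C_j(v)=\omega(v)$. So $\lambda(\pi)\in\Delta(v)$.

Now take $i\in E(v)$ and $w=w^i$, so that $\dot c_N=0$. By (5), there is a path of active arcs from $N$ to an input $j$ along which $\dot c$ is zero. Then $j\in E(v)$ and $w^i_j=0$, so $j=i$. The unit flow on this path has $\lambda(\pi)=e^i$. Convex combinations of such flows give all of $\Delta(v)$. □

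## 3 Nonlinear-programming reformulation

In this section $\Omega$ is arbitrary and $F$ is continuous on $\Omega$.

Each gate $k$ receives a free variable $c_k$, a nonnegative vector $u^k$, and three quadratic forms $P^k,\Phi^k_1,\Phi^k_2$ in $u^k$. We omit the superscript when the gate is clear. For a max-gate,

$$u=s\in\mathbb R^2,\qquad P(u)=s_1s_2,\qquad\Phi_1=\Phi_2=0. \tag{8}$$

For a min-gate, $u=(r,s)\in\mathbb R^2\times\mathbb R^2$. With the abbreviations $t_1=r_1+s_2$ and $t_2=r_2+s_1$, we set

$$P(u)=t_1t_2+\tfrac12(s_1^2+s_2^2),\qquad\Phi_l(u)=t_l^2-t_1t_2. \tag{9}$$

Let $y$ collect all the variables $c_k$ and $u^k$. For $i\le m$, the symbol $c_i$ stands for $f_i(x)$. The reformulation is

$$\begin{array}{ll}\text{Minimize}&\displaystyle\varphi(y)\equiv c_N+\sum_kP^k(u^k)\\[3mm]\text{s.t.}&H^k_l(x,y)\equiv c_{k(l)}-c_k+s^k_l-\Phi^k_l(u^k)=0,\quad k=m+1,\dots,N,\ \ l=1,2,\\[1mm]&u^k\ge0,\quad k=m+1,\dots,N,\qquad x\in\Omega.\end{array} \tag{10}$$

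It has two equations and at most five variables per gate.

For $x\in\Omega$, define $y(x)$ by $c_k=C_k(F(x))$ and

$$s^k_l=c_k-c_{k(l)}\ \ \text{(max-gates)},\qquad s^k=0,\ \ r^k_l=\sqrt{c_{k(l)}-c_k}\ \ \text{(min-gates)}. \tag{11}$$

The map $x\mapsto y(x)$ is continuous. At $y(x)$, we have $u^k=0$ exactly when the gate $k$ is tied.

**Lemma 3.1.** *For $x\in\Omega$, the point $(x,y(x))$ is feasible for (10). Every feasible $(x,y)$ satisfies $\varphi(y)\ge f(x)$, and*

$$\varphi(y)=f(x)\iff P^k(u^k)=0\ \ \forall k\iff y=y(x).$$

*Proof.* Substitution shows that $(x,y(x))$ is feasible, with all $P^k=0$ and objective value $f(x)$.

Let $(x,y)$ be feasible. At a max-gate, $c_k\ge c_{k(l)}$ for both values of $l$. At a min-gate, choose $l$ with $t_l\le t_{l'}$. Then $\Phi_l\le0$, so $c_k\ge c_{k(l)}$. By induction, $c_k\ge C_k(F(x))$ for all $k$. Since $P^k\ge0$, we obtain $\varphi(y)\ge f(x)$, and equality forces all $P^k=0$.

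Suppose now that all $P^k=0$. At a max-gate, $c_k=c_{k(l)}+s_l$ with $s_1s_2=0$. At a min-gate, $s=0$ and $c_k=c_{k(l)}-r_l^2$ with $r_1r_2=0$. By induction, $y=y(x)$. □

Define $\mathcal L=\theta\varphi+\sum_{k,l}\pi^k_lH^k_l$. The Fritz John conditions of (10) with respect to $y$ are

$$\frac{\partial\mathcal L}{\partial c_k}=0,\qquad\nabla_{u^k}\mathcal L\ge0,\qquad\langle u^k,\nabla_{u^k}\mathcal L\rangle=0\qquad\text{for all gates }k. \tag{12}$$

The following lemma solves this system. The results on (10) all depend on it.

**Lemma 3.2.**

*(a) If $\theta=0$, all $u^k\ge0$ and (12) holds, then $\pi=0$. The equations $H=0$ need not hold.*

*(b) If $\theta=1$ and $(x,y)$ is feasible, then (12) holds if and only if $y=y(x)$ and $\pi$ is an active flow at $F(x)$.*

*Proof.* The equations $\partial\mathcal L/\partial c_k=0$ are exactly (6). Fix a gate and write $\nu=\pi_1+\pi_2$, $A_l=\partial\mathcal L/\partial r_l$ and $B_l=\partial\mathcal L/\partial s_l$. At a max-gate,

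$$B_l=\theta s_{l'}+\pi_l. \tag{13}$$

At a min-gate,

$$A_l=(\theta+\nu)t_{l'}-2\pi_lt_l,\qquad B_l=\theta s_l+\pi_l+A_{l'}. \tag{14}$$

The remaining conditions in (12) say that $A_l,B_l\ge0$ and $A_lr_l=B_ls_l=0$. We treat the gates in the order $N,N-1,\dots,m+1$.

**(a)** If the multipliers of all later gates vanish, then $\nu=0$ by (6). At a max-gate, $\pi_l=B_l\ge0$, so $\pi_1=\pi_2=0$.

At a min-gate, suppose that $\pi_l>0$. Then $0\le A_l=-2\pi_lt_l\le0$. Therefore $B_{l'}=\pi_{l'}=-\pi_l<0$, a contradiction. Hence $\pi_1=\pi_2=0$ here too.

**(b)** Assume (12). If the multipliers of all later gates are nonnegative, then $\nu\ge0$ by (6). We show that $P=0$ and $\pi_1,\pi_2\ge0$ at the current gate.

*Max-gate.* If $s_1,s_2>0$, then $B_1=B_2=0$ and $\nu=-s_1-s_2<0$, which is impossible. If $s_l>0=s_{l'}$, then $B_l=0$ gives $\pi_l=0$ and $\pi_{l'}=\nu$. If $s=0$, then $\pi_l=B_l\ge0$ for both $l$.

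*Min-gate.* Suppose that $s_1>0$. Then $B_1=0$, so

$$\pi_1=-s_1-A_2<0,\qquad\pi_2=\nu-\pi_1>0.$$

Thus $B_2>0$ and $s_2=0$. Since $t_2\ge s_1>0$ and $\pi_1<0$, we also have $A_1>0$, so $r_1=0$. It follows that $t_1=0$ and $A_2=-2\pi_2t_2<0$, a contradiction. By symmetry, we conclude that $s=0$ and $t=r$.

If $r_1,r_2>0$, then $A_1=A_2=0$, that is,

$$(1+\nu)r_2=2\pi_1r_1,\qquad(1+\nu)r_1=2\pi_2r_2.$$

Multiplying gives $(1+\nu)^2=4\pi_1\pi_2\le\nu^2$, which is impossible. If $r_l>0=r_{l'}$, then $A_l=0$ gives $\pi_l=0$ and $\pi_{l'}=\nu$. If $r=0$, then $\pi_l=B_l\ge0$ for both $l$.

This completes the induction, and Lemma 3.1 gives $y=y(x)$. By (11), the inactive arcs are those with $s_l>0$ at max-gates and those with $r_l>0$ at min-gates. We have seen that $\pi_l=0$ on them. So $\pi$ is an active flow.

Conversely, let $y=y(x)$ and let $\pi$ be an active flow. At a tied gate, $u=0$, $B_l=\pi_l\ge0$ and, for a min-gate, $A_l=0$. At an untied gate with inactive arc $(k,l)$, formulas (13) and (14) give

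$$\begin{array}{ll}\text{max-gate:}&B_l=0,\quad B_{l'}=s_l+\nu>0;\\[1mm]\text{min-gate:}&A_l=0,\quad A_{l'}=B_l=(1+\nu)r_l>0,\quad B_{l'}=\nu\ge0.\end{array} \tag{15}$$

Thus (12) holds. □

We can now prove the equivalence of minimizers. Unlike Theorem 3.2 of [4], it draws its conclusion from a single local minimizer of the reformulation.

**Theorem 3.1.** *A point $(x,y)$ is a local (respectively, global) minimizer of (10) if and only if $y=y(x)$ and $x$ is a local (respectively, global) minimizer of (1). In that case $\varphi(y)=f(x)$.*

*Proof.* The global statement follows from Lemma 3.1.

Let $x$ be a local minimizer of (1). For feasible $(x',y')$ with $x'$ near $x$,

$$\varphi(y')\ge f(x')\ge f(x)=\varphi(y(x)).$$

So $(x,y(x))$ is a local minimizer of (10).

Conversely, let $(x,y)$ be a local minimizer of (10). With $x$ held fixed, the Fritz John theorem gives $(\theta,\pi)\neq0$, with $\theta\ge0$, satisfying (12). By Lemma 3.2(a) we may take $\theta=1$, and by Lemma 3.2(b), $y=y(x)$. Since $y(\cdot)$ is continuous,

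$$f(x')=\varphi(y(x'))\ge\varphi(y(x))=f(x)$$

for all $x'\in\Omega$ near $x$. □

## 4 Feasible points of the reformulation

In this section and the next one, the data are $C^1$.

We first show that the new constraints are regular. We also retain a useful property of the program in [4]: minimizing the squared infeasibilities cannot stall at an infeasible point with $x\in\Omega$.

**Theorem 4.1.**

*(a) If $(x,y)$ is feasible and the constraints (2) satisfy MFCQ at $x$, then (10) satisfies MFCQ at $(x,y)$. In particular, if $\Omega=\mathbb R^n$, then MFCQ holds at every feasible point.*

*(b) Fix any $x$. If $y$ is a KKT point of the problem of minimizing $\frac12\|H(x,y)\|^2$ subject to all $u^k\ge0$, then $H(x,y)=0$.*

*Proof.* (a) We use the dual form of MFCQ. It says that a vanishing combination of the gradients of the equality and active inequality constraints, with nonnegative coefficients for the inequalities, must be trivial.

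The $y$-components of such a combination give (12) with $\theta=0$. Hence $\pi=0$ by Lemma 3.2(a), and the coefficients of the bounds vanish as well. What remains is a combination of gradients of $h$ and $g$, which is trivial by hypothesis.

(b) The KKT conditions of this problem are (12) with $\theta=0$ and $\pi=H(x,y)$. Apply Lemma 3.2(a). □

## 5 KKT points of the reformulation

From now on $\theta=1$. We denote by $\alpha$ and $\beta$ the multipliers of $h$ and $g$. The multipliers of the bounds are determined by $\pi$ and are not listed.

**Theorem 5.1.** *A feasible point $(x,y)$ is a KKT point of (10) if and only if $y=y(x)$ and $x$ is weakly stationary. Its multipliers are the triples $(\pi,\alpha,\beta)$ such that $\pi$ is an active flow at $F(x)$ and $(\lambda(\pi),\alpha,\beta)$ satisfies (4).*

*Proof.* Since $\nabla_x\mathcal L=F'(x)^T\lambda(\pi)$, the KKT system consists of (12) and of (4) with $\lambda=\lambda(\pi)$. Apply Lemmas 3.2(b) and 2.1. □

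Weak stationarity does not imply (3) when $p<m$. We shall see that the missing information lies in the curvature of the Lagrangian with respect to $y$.

Let $(x,y)$ be feasible. A direction $\eta$ in the space of $y$ has blocks $\eta^k$ corresponding to the vectors $u^k$. We call $\eta$ *critical* if

$$\langle\nabla\varphi(y),\eta\rangle\le0,\qquad\frac{\partial H}{\partial y}(x,y)\,\eta=0,\qquad\eta^k_j\ge0\ \text{ whenever }u^k_j=0.$$

This means that $(0,\eta)$ belongs to the usual critical cone of (10). Since $P^k$ and $\Phi^k_l$ are quadratic forms,

$$\eta^T\nabla^2_{yy}\mathcal L\,\eta=2\sum_kQ_k,\qquad Q_k=P^k(\eta^k)-\sum_l\pi^k_l\,\Phi^k_l(\eta^k). \tag{16}$$

We say that $(x,y)$ is a **second-order KKT point in $y$** if, for every critical $\eta$, there is a KKT multiplier for which (16) is nonnegative. Taking $\eta=0$ shows that such a point is a KKT point. This is the standard second-order necessary condition, restricted to the directions that leave $x$ fixed. It involves no second derivatives of the data.

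**Theorem 5.2.** *Let $(x,y)$ be a feasible point of (10).*

*(a) If $(x,y)$ is a second-order KKT point in $y$, then $y=y(x)$ and $x$ is a first-order stationary point of (1).*

*(b) Conversely, if $x$ is a first-order stationary point of (1) at which Abadie's condition holds, then $(x,y(x))$ is a second-order KKT point in $y$.*

*Proof.* **(a)** By Theorem 5.1, $y=y(x)$. Take $d\in T(x)$ and put

$$w=F'(x)d,\qquad\dot c_k=C'_k(F(x);w).$$

Let $J$ be the set of tied min-gates. For $k\in J$, define $\eta^k=(\rho^k,0)$, where

$$\rho^k_l=\sqrt{\dot c_{k(l)}-\dot c_k}.$$

By (5), these numbers are well defined and $\rho^k_1\rho^k_2=0$. Set all the other components of $\eta$ equal to zero.

For $k\in J$, the variables $r^k$ enter (10) only through their bounds and through quadratic forms in $u^k$. Since $u^k=0$, the direction $\eta$ is critical. Moreover,

$$P^k(\eta^k)=0,\qquad\Phi^k_l(\eta^k)=\dot c_{k(l)}-\dot c_k\qquad(k\in J).$$

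Let $(\pi,\alpha,\beta)$ be any multiplier, and put $D_k=\sum_l\pi^k_l(\dot c_{k(l)}-\dot c_k)$. At an untied gate only the active arc carries flow, so $D_k=0$ by (5). At a tied max-gate, $D_k\le0$. Therefore, by (16) and (7),

$$\tfrac12\,\eta^T\nabla^2_{yy}\mathcal L\,\eta=-\sum_{k\in J}D_k\le-\sum_kD_k=f'(x;d)-\langle\lambda(\pi),w\rangle.$$

Since $d\in T_{\rm lin}(x)$, (4) gives $\langle\lambda(\pi),w\rangle\ge0$. We have proved that

$$\eta^T\nabla^2_{yy}\mathcal L\,\eta\le2f'(x;d)\quad\text{for every multiplier.} \tag{17}$$

By hypothesis, the left side is nonnegative for some multiplier. So $f'(x;d)\ge0$.

**(b)** Let $\eta$ be critical at $(x,y(x))$. We construct a multiplier adapted to $\eta$.

At a tied min-gate we have $\eta^k\ge0$. Hence, as in Lemma 3.1, $\Phi^k_l(\eta^k)\le0$ for some $l$. Keep one such arc $(k,l)$ and discard the other arc of that gate. At all the remaining gates, keep every active arc. Let $S$ be the set of inputs that can be reached from $N$ along kept arcs. Then $\emptyset\ne S\subset E(F(x))$.

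For any direction $d$, with $\dot c$ defined as in (a), formula (5) shows that every gate has a kept arc with $\dot c_{k(l)}\ge\dot c_k$. Following such arcs from $N$, we obtain

$$f'(x;d)\le\max_{i\in S}\,\langle\nabla f_i(x),d\rangle.$$

By (3) and Abadie's condition, no $d\in T_{\rm lin}(x)$ satisfies $\langle\nabla f_i(x),d\rangle<0$ for all $i\in S$. Motzkin's theorem of the alternative then gives a solution $(\lambda,\alpha,\beta)$ of (4) with $\lambda\in\Delta(F(x))$ supported on $S$.

For each $i\in S$, send the amount $\lambda_i$ along a path of kept arcs from $N$ to $i$. The sum is an active flow $\pi$ that vanishes on the discarded arcs and has $\lambda(\pi)=\lambda$. By Theorem 5.1, $(\pi,\alpha,\beta)$ is a multiplier.

Since $\eta$ is critical,

$$0\ge\langle\nabla\varphi,\eta\rangle=\sum_k\langle\nabla_{u^k}\mathcal L,\eta^k\rangle.$$

By (12), every componentwise product on the right is nonnegative. So a component of $\eta^k$ vanishes whenever the corresponding derivative of $\mathcal L$ is positive. We now verify that $Q_k\ge0$ at every gate.

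- *Tied gate.* Here $\eta^k\ge0$, so $P^k(\eta^k)\ge0$. At a max-gate, $\Phi^k=0$. At a min-gate, the only arc that can carry flow has $\Phi^k_l(\eta^k)\le0$.
- *Untied max-gate, with inactive arc $(k,l)$.* By (15), the $s_{l'}$-component of $\eta^k$ is zero. Hence $Q_k=0$.
- *Untied min-gate, with inactive arc $(k,l)$.* By (15), the $r_{l'}$- and $s_l$-components of $\eta^k$ are zero. So $t_{l'}$ vanishes at $\eta^k$, which gives $\Phi^k_{l'}(\eta^k)=0$ and $P^k(\eta^k)\ge0$. Since $\pi^k_l=0$, we get $Q_k\ge0$.

Therefore (16) is nonnegative. □

For convex data, such as linear portfolio losses or squared residuals of a linear model, the second-order condition identifies the local minimizers.

**Corollary 5.1.** *Assume that $\Omega$ and the functions $f_i$ are convex and that Abadie's condition holds at $x\in\Omega$. A feasible point $(x,y)$ is a second-order KKT point in $y$ if and only if $y=y(x)$ and $x$ is a local minimizer of (1).*

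*Proof.* By Theorem 5.2, it suffices to show that (3) implies local minimality. Suppose that $x'\in\Omega$ is close to $x$ and $f(x')<f(x)$. At least $p$ indices satisfy $f_i(x')<f(x)$, and by continuity all of them lie in $L(F(x))\cup E(F(x))$. So at least $p-\#L(F(x))$ of them lie in $E(F(x))$. For these indices, convexity gives $\langle\nabla f_i(x),x'-x\rangle<0$. Since $x'-x\in T(x)$, this contradicts (3). □

**Remark.** The example in [4] has $\Omega=\mathbb R$, $m=3$, $p=2$ and $f_i(x)=ix$. The program of [4] has a spurious local minimizer above $x=0$. By Theorem 5.1, problem (10) has no KKT point at all in this example.

## 6 Limits of smooth reformulations

It is natural to ask whether (10) could be replaced by a program with linear constraints, with the linear independence constraint qualification (LICQ), or with fewer KKT points. We answer these questions for reformulations that use the functions $f_i$ only through their values at $x$.

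A *value-based reformulation* consists of $C^1$ maps $\psi,U,V$ on $\mathbb R^m\times\mathbb R^q$, for some $q$, with the following property. If

$$M=\{(v,y)\mid U(v,y)=0,\ V(v,y)\le0\},$$

then $\omega(v)=\min\{\psi(v,y)\mid(v,y)\in M\}$ for every $v$, and the minimum is attained. To an instance $(F,\Omega)$ it associates the program

$$\text{Minimize }\psi(F(x),y)\quad\text{s.t. }\ U(F(x),y)=0,\ \ V(F(x),y)\le0,\ \ x\in\Omega. \tag{18}$$

The reformulation is *faithful* if, for $\Omega=\mathbb R$ and every polynomial $F$, each local minimizer $(x,y)$ of (18) gives a local minimizer $x$ of (1). It is *regular* if MFCQ holds with respect to $y$ at every point of $M$. Regularity just says that (18) satisfies MFCQ everywhere when $F$ is constant and $\Omega=\mathbb R$.

Both (10) and the program of [4] are value-based. By Theorems 3.1 and 4.1, (10) is faithful and regular.

For $(v,y)\in M$, let $\Lambda(v,y)$ be the convex set of all $\lambda$ such that

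$$(\lambda,0)=\nabla\psi(v,y)+U'(v,y)^T\mu+V'(v,y)^T\gamma$$

for some $\mu$ and some $\gamma\ge0$ with $\langle\gamma,V(v,y)\rangle=0$. A feasible point $(x,y)$ is a KKT point of (18) exactly when (4) has a solution with $\lambda\in\Lambda(F(x),y)$.

**Lemma 6.1.** *Consider a faithful reformulation and a point $(\bar v,\bar y)\in M$ with $\psi(\bar v,\bar y)=\omega(\bar v)$. If MFCQ holds there with respect to $y$, then $\Delta(\bar v)\subset\Lambda(\bar v,\bar y)$.*

*Proof.* It suffices to show that $e^i\in\Lambda(\bar v,\bar y)$ for each $i\in E(\bar v)$. Fix $\varepsilon\in(0,1)$ and put $v(t)=\bar v+t(w^i-\varepsilon e)$. For small $t>0$, the definition of $w^i$ gives

$$\omega(v)=v_i\quad\text{whenever }\|v-v(t)\|\le t/2. \tag{19}$$

Take $F(x)=v(x^2)$. Then $f(x)=\bar v_i-\varepsilon x^2$ near $0$, so $0$ is not a local minimizer of (1). By faithfulness, $(0,\bar y)$ is not a local minimizer of (18). Hence there are $t\in(0,\varepsilon)$ satisfying (19) and a point $z_t=(v(t),y_t)\in M$ such that

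$$\|y_t-\bar y\|<\varepsilon,\qquad\psi(z_t)<\bar v_i.$$

The value $t=0$ is excluded because $\psi(\bar v,y)\ge\bar v_i$ whenever $(\bar v,y)\in M$.

Minimize

$$\psi(z)-v_i+\frac{4\varepsilon}{t}\|z-z_t\|^2$$

over the points $z=(v,y)\in M$ with $\|z-z_t\|\le t/2$. The value at $z_t$ is less than $\varepsilon t$. By (19), the value on the boundary sphere is at least $\varepsilon t$. So a minimizer $z$ lies in the open ball, where the gradient of the last term has norm at most $4\varepsilon$.

The Fritz John theorem gives a unit vector $(\theta,\mu,\gamma)$ with $\theta\ge0$, $\gamma\ge0$, $\langle\gamma,V(z)\rangle=0$ and

$$\big\|\theta\,[\nabla\psi(z)-(e^i,0)]+U'(z)^T\mu+V'(z)^T\gamma\big\|\le4\varepsilon.$$

Let $\varepsilon\to0$ and pass to a subsequence along which the multipliers converge. Since $z\to(\bar v,\bar y)$, MFCQ with respect to $y$ shows that the limit of $\theta$ is positive. Dividing by it, we obtain $e^i\in\Lambda(\bar v,\bar y)$. □

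**Theorem 6.1.** *Consider a value-based reformulation.*

*(a) Assume that it is faithful and regular. For any $C^1$ data, if $x$ is weakly stationary and $(x,y)$ is feasible with objective value $f(x)$, then $(x,y)$ is a KKT point of (18).*

*(b) If it is faithful, then, for $F\equiv0$ and $\Omega=\mathbb R$, LICQ fails at every global minimizer of (18).*

*(c) If it is faithful and $p<m$, then $U$ and $V$ cannot both be affine.*

*(d) Assume that $p<m$ and that (18) has a KKT point for $F\equiv0$ and $\Omega=\mathbb R$, as is the case for every regular reformulation. Then, for $\Omega=\mathbb R$ and some linear $F$, (18) has a KKT point $(0,y)$ although $0$ is not first-order stationary.*

*Proof.* **(a)** This follows from Lemma 6.1 and (4).

**(b)** For $F\equiv0$, LICQ at a minimizer $(x,y)$ means that the active constraints have linearly independent gradients with respect to $y$. Then $\Lambda(0,y)$ has at most one element. But LICQ implies MFCQ, so by Lemma 6.1 this set contains $e^1,\dots,e^m$.

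**(c)** Suppose that $U$ and $V$ are affine. After translating $y$, we may assume that $(0,0)\in M$ and $\psi(0,0)=0$. Let $K$ be the tangent cone to the polyhedron $M$ at the origin. It contains $M$ and coincides with $M$ near the origin.

Let $\ell$ be the differential of $\psi$ at the origin. For $(a,\eta)\in K$ and small $t>0$, we have $\psi(ta,t\eta)\ge t\,\omega(a)$. Hence $\ell(a,\eta)\ge\omega(a)$. So the function

$$\kappa(a)=\inf\{\ell(a,\eta)\mid(a,\eta)\in K\}$$

is finite and sublinear, and $\kappa\ge\omega$.

The vectors $a^j=(m+1)e^j-e$, $j=1,\dots,m$, add up to $e$, and $\kappa(e)\ge1$. Therefore one of them, say $a$, has $\kappa(a)>0$. Since $p<m$, we have $\omega(a)=-1$.

Take $F(x)=x^2a$, so that $f(x)=-x^2$. We claim that $(0,0)$ is a local minimizer of (18), which contradicts faithfulness.

Let $(ta,y)\in M$ be near the origin, with $t\ge0$, and put $\delta=\ell(ta,y)$. Then $\delta\ge t\kappa(a)\ge0$. The vector $y$ violates the linear system

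$$(0,y')\in K,\qquad\ell(0,y')\le0$$

by $O(t+\delta)=O(\delta)$. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining system. So there is a solution $y'$ with

$$\|(ta,y)-(0,y')\|\le\Gamma\delta,$$

where $\Gamma>0$ is independent of $(t,y)$.

Near the origin, $(0,y')\in M$, so $\psi(0,y')\ge0$. Also, the differential of $\psi$ is within $1/(2\Gamma)$ of $\ell$ there. By the mean value theorem,

$$\psi(ta,y)\ge\psi(0,y')+\ell(ta,y)-\ell(0,y')-\delta/2\ge\delta/2\ge0.$$

This proves the claim.

**(d)** The hypothesis gives a point $(0,y)\in M$ and a vector $\lambda\in\Lambda(0,y)$. There is a vector $a$, with at least $m-1$ components equal to $-1$, such that $\langle\lambda,a\rangle=0$. Indeed, take $a=-e$ if $\lambda=0$, and otherwise solve for one component $a_j$ with $\lambda_j\ne0$. For $F(x)=xa$, the point $(0,y)$ is a KKT point. However, $f'(0;1)=\omega(a)=-1$. □

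**Remark.** By part (a) and Theorem 5.1, every $x$ that yields a KKT point of (10) also yields one in any other faithful and regular reformulation. By part (b), MFCQ cannot be strengthened to LICQ in Theorem 4.1. For $p<m$, part (c) shows that two is the least possible degree of the constraints, and part (d) shows that first-order conditions alone cannot give the equivalence of Theorem 5.2.

## 7 Final remarks

Problem (10) is an ordinary regular nonlinear program whenever the constraints of $\Omega$ are regular. Convergence theorems that assume MFCQ can therefore be invoked with no theory specific to complementarity constraints. Every KKT point has objective value $f(x)$, and every local minimizer gives a local minimizer of OVO. If a KKT point is not first-order stationary, (17) converts a descent direction of $f$ into a direction of negative curvature for all the multipliers at once.

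The condition in Theorem 5.2 is the second-order condition on a critical *cone*, with a multiplier that may depend on the direction, as is usual under MFCQ [6]. We do not claim the same conclusion for the weaker test of positive semidefiniteness on a subspace, which is what many algorithms guarantee.

Some difficulty of this kind is unavoidable. If $\Omega=\mathbb R^n$ and $f_i(x)=\langle a_i,x\rangle$, the origin fails to be first-order stationary exactly when an open half-space through the origin contains at least $p$ of the vectors $a_i$. Deciding this is the open hemisphere problem, which is NP-complete [10]. So any exact test of first-order stationarity is coNP-hard.

Two questions remain open here. We do not know whether the properties of (10) can be obtained with $O(m)$ additional variables for all $p$; the elementary network achieves this when $p$ or $m-p$ is bounded. We have also not tested the numerical behavior of (10).
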